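\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\up}{\mathcal P^{\uparrow}}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Deterministic Online Covering with Multiple Experts:\\ the Ratio is $O(\log K)$ or Exactly $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any $K$ online covering algorithms (experts) can be merged into one fractional algorithm that pays $O(\log K)$ times as much as the best of them. We ask for which $0$-$1$ covering problems the merged algorithm can be deterministic and integral. We answer this for every problem with unit costs, when the algorithm buys only resources that some expert owns. There are just two cases: the optimal ratio is $O(\log K)$, or it is exactly $K$ for every $K$. The first case holds if and only if, in every ordering of the resources, the prefixes of the constraints have $\varepsilon$-nets of size $O(1/\varepsilon)$. A single polynomial-time algorithm attains $O(\log K)$ whenever this is possible. For problems that are closed under deleting resources and lack such nets even without prefixes, the lower bound $K$ holds for all deterministic algorithms.
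\end{abstract}

\section{Introduction}

Several online algorithms are often available for the same problem, and we do not know which one suits the coming input. A classical remedy is to treat them as experts and combine their decisions online \cite{ABM}. For covering problems, Anand et al.\ \cite{AGKP} and Kevi and Nguyen \cite{KN} construct \emph{fractional} combinations. In particular, \cite[Corollary 1]{KN} combines $K$ algorithms for a $0$-$1$ problem with a loss of $O(\log K)$, and the authors suggest online rounding to recover integral solutions.

If the experts are deterministic and integral, one would like their combination to be of the same kind. Following the currently cheapest expert achieves this with ratio $K$. General deterministic rounding gives a ratio that grows with the size of the instance. Between these bounds, one might expect each problem to have its own growth rate, such as $\log^2K$ or $\sqrt K$.

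We show that with unit costs no such intermediate rate exists. If a problem allows any improvement over the ratio $K$, for a single value of $K$, then it allows $O(\log K)$ for all $K$. We also identify these problems.

\subsection{Model and Problem}

\paragraph{Covering problem with experts.}
A \emph{system} $(V,\cR)$ consists of a finite set $V$ of resources, each of cost $1$, and a family $\cR$ of subsets of $V$. A \emph{covering problem} $\cP$ is an arbitrary family of systems. An example is the family of all finite point sets in the plane, with the subsets cut out by lines. The algorithm knows the system in advance. At time $t$ a set $R_t\in\cR$ arrives, which stands for the constraint $\sum_{v\in R_t}x_v\ge1$.

\paragraph{Experts.}
As in \cite{KN}, the experts are feasible and irrevocable. At time $t$, expert $k$ shows a set $S_k^t\supseteq S_k^{t-1}$ that meets $R_1,\dots,R_t$. A \emph{combiner} is a deterministic online algorithm that then chooses a set $X^t$ with
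\[
X^{t-1}\subseteq X^t\subseteq S_1^t\cup\dots\cup S_K^t,\qquad X^t\cap R_t\ne\emptyset .
\]
Like the algorithm of \cite{KN}, it spends only on resources that some expert uses.

\paragraph{Benchmark.}
At the final time $T$ we compare $|X^T|$ with $\min_k|S_k^T|$. This is also the value of the \texttt{LIN-COMB} benchmark of \cite{KN}: that benchmark may follow the best expert, and its final solution dominates a convex combination of the experts' final solutions. Let $D_\cP(K)$ be the infimum of the numbers $c$ such that every system of $\cP$ has a combiner that always satisfies $|X^T|\le c\min_k|S^T_k|$.

We always have $D_\cP(K)\le K$. Indeed, serve each unsatisfied constraint with one resource of a currently cheapest expert. The resources taken from expert $k$ all belong to its solution at the last time it was cheapest, and that solution has size at most $\min_j|S_j^T|$.

\subsection{Our approach and contribution}

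A problem has \emph{linear nets} if there is a constant $C$ with the following property. For each of its systems, each $P\subseteq V$ and each integer $r\ge1$, some subset of $P$ of size at most $C|P|/r$ meets every $R\in\cR$ with $|R\cap P|\ge r$. This is the usual requirement of $\varepsilon$-nets of size $O(1/\varepsilon)$.

Given a system and a linear order of $V$, the \emph{prefix system} consists of all intersections of a set of $\cR$ with an initial segment of the order. We write $\up$ for the family of all prefix systems of $\cP$, over all orders. Our main result (Theorem~\ref{thm:main}) is
\[
D_\cP(K)=\begin{cases}O(\log K)&\text{if $\up$ has linear nets,}\\ K\ \text{ for every }K\ge2&\text{otherwise.}\end{cases}
\]
The hidden constant depends on $\cP$ but not on the size of the system. The same condition characterizes the problems with constant-factor deterministic online rounding inside the support. If $\cP$ is closed under deleting resources and has no linear nets itself, the lower bound holds for all deterministic algorithms, whatever they buy (Corollary~\ref{cor:all}).

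Both directions go through one structure, which we call a \emph{web}. It is a nearly regular family of constraints of large degree in which any two constraints share at most one resource. We design a rounding rule under which the unsatisfied constraints rarely overlap much, and we show that a costly run of this rule contains a web. We then show that on a web an adversary can force any combiner to buy almost everything the experts own.

\subsection{Related work and discussions}

Azar, Broder and Manasse \cite{ABM} combine online algorithms with a loss that is linear in $K$ deterministically and logarithmic with randomization. Fiat et al.\ \cite{Fiat} show that $K$ is the exact deterministic loss for paging. These lower bounds concern particular problems and do not say when one can do better. The covering algorithms of \cite{AGKP,KN} are the closest to our setting. Rounding them deterministically by the method of \cite{AAABN,BN} loses a further factor $O(\log|\cR|)$.

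Online hitting set has been studied for structured and geometric systems \cite{ES,BGK}. Online rounding has been developed for particular problems, including rectangle hitting \cite{HSUZ} and facility location \cite{LPS}. We know of no earlier characterization of constant-factor online rounding, and of no earlier gap theorem for combining algorithms.

Several of our ideas have precedents. Prefix systems underlie the quasi-online colorings of \cite{KLP}. Packings and random samples are used to bound $\varepsilon$-nets in \cite{MDG}. Lemma~\ref{lem:extract} uses a regularization in the style of Erd\H os and Simonovits \cite{ErS}. The short descriptions in Lemma~\ref{lem:list} follow the idea of hypergraph containers \cite{BMS,ST}, which Balogh and Solymosi \cite{BS} applied to $\varepsilon$-net lower bounds. Lemma~\ref{lem:nets} adapts the pinning argument of \cite{Mon,RT}. We prove the versions that we need.

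\section{Integral covering with multiple experts}

Fix the constant $L=2^{19}$. An \emph{$(r,\Delta)$-web} in a system is a nonempty finite set $P$ of points of the ground set, together with a family $E$ of sets of the form $R\cap P$ with $R\in\cR$, called \emph{edges}, such that
\begin{enumerate}
\item every edge has between $r$ and $Lr$ points;
\item two distinct edges share at most one point;
\item every point lies in at most $\Delta$ edges, and $|E|\ge\Delta|P|/(Lr)$.
\end{enumerate}
A problem is \emph{webbed} if, for every $r\ge2$, its systems contain $(r,\Delta)$-webs with arbitrarily large $\Delta$.

\begin{lemma}\label{lem:vc}
The systems of a problem that is not webbed have bounded VC-dimension.
\end{lemma}
\begin{proof}
Otherwise every finite hypergraph occurs on some shattered set. For a prime $\Delta\ge r$, the graphs of the $\Delta^2$ affine maps $\{1,\dots,r\}\to\mathbb F_\Delta$ form an $(r,\Delta)$-web on $r\Delta$ points.
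\end{proof}

We use two classical facts. Consider a finite family of sets of VC-dimension at most $\nu$ in a probability space.
\begin{itemize}
\item \emph{Net theorem} \cite{HW}. There is $h=h(\nu)$ such that, with probability at least $1/2$, a sample of $h$ independent points meets every set of measure at least $1/2$.
\item \emph{Packing theorem} \cite{Hau}. A subfamily whose pairwise symmetric differences have measure at least $\gamma$ has at most $e(\nu+1)(2e/\gamma)^\nu$ members.
\end{itemize}

\subsection{Competitive Algorithm}

Assume that $\up$ is not webbed. Let $\nu$ bound the VC-dimension of its systems, and hence of those of $\cP$, and let $h=h(\nu)$.

\paragraph{Preprocessing.}
We first form a fractional solution by standard doubling. At time $t$, let $B$ be the smallest power of two that is at least $\min_k|S_k^t|$, and let $J=\{k:|S_k^t|\le B\}$. Starting from $x^0=0$, set coordinatewise
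\[
x^t=\max\Bigl\{x^{t-1},\ \frac1{|J|}\sum_{k\in J}\mathbf 1_{S_k^t}\Bigr\}.
\]

\begin{lemma}\label{lem:frac}
The vector $x^t$ is feasible, is supported on $\bigcup_kS_k^t$, and has $\|x^t\|_1\le4(1+\ln K)\min_k|S_k^t|$.
\end{lemma}
\begin{proof}
The first two claims are immediate. While $B$ is fixed, $J$ only shrinks. The $i$-th last expert to leave $J$ has weight at most $1/i$ and size at most $B$ as long as it is in $J$. So this period costs at most $B(1+\ln K)$. The values of $B$ sum to at most $4\min_k|S_k^t|$.
\end{proof}

We record the fractional solution on a \emph{tape} $[0,\|x^t\|_1)$. Whenever $x_v$ grows, we append an interval whose length is the increase and give its points the \emph{label} $v$. We write $\phi(z)$ for the label of a point $z$, and $\mu$ for length. A set $Z\subseteq V$ \emph{blocks} a part $A$ of the tape if $Z$ meets every $R\in\cR$ with $\mu(A\cap\phi^{-1}(R))\ge\mu(A)/2$.

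\paragraph{Algorithm.}
We update the tape at every arrival, and buy nothing if the constraint is already satisfied. In the rest of this section, $t=1,\dots,N$ numbers only the constraints that arrive unsatisfied. For such a constraint $R_t$:
\begin{enumerate}
\item Let $A_t$ be the earliest unit of tape with labels in $R_t$. That is, $A_t=\phi^{-1}(R_t)\cap[0,z)$, where $z$ is chosen so that $\mu(A_t)=1$.
\item Buy a nonempty set $Z_t\subseteq\phi(A_t)$ of at most $h$ resources that maximizes
\begin{equation}\label{eq:obj}
\sum_{s<t:\ Z_t\text{ blocks }A_s\cap A_t}\mu(A_s\cap A_t)^{\nu+1}.
\end{equation}
\end{enumerate}
This is a combiner. Since $h$ is a constant of the problem, exhaustive search takes time polynomial in $|V|$, $|\cR|$ and the length of the input. The two steps apply to any nondecreasing feasible fractional solution.

\subsection{Analysis}

The analysis uses only the following facts about the sets $A_t$, with $\cQ=\up$.
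\begin{itemize}
\item[(F1)] $A_t$ is a finite union of intervals, $1/2\le\mu(A_t)\le1$, and $\phi(A_t)\subseteq R_t$. Moreover, $R_t$ misses $Z_1,\dots,Z_{t-1}$.
\item[(F2)] If $z<z'$ have the same label, then every $A_t$ that contains $z'$ contains $z$.
\item[(F3)] On a finite set of points with distinct labels, the traces of the $A_t$ are traces of sets of a single system of $\cQ$, when points are identified with their labels.
\end{itemize}
For (F3), order the labels by the positions of the points. By (F2), a set shattered by the $A_t$ has distinct labels. So by (F3) the family of the $A_t$ has VC-dimension at most $\nu$.

\begin{lemma}\label{lem:overlap}
Let $p=h+\nu+1$. There is $C=C(\nu)$ such that $\sum_{s<t}\mu(A_s\cap A_t)^p\le CN$.
\end{lemma}
\begin{proof}
Write $b_{st}=\mu(A_s\cap A_t)$. Fix $t$ and draw $h$ independent uniform points of $A_t$. They all fall in $A_s\cap A_t$ with probability at least $b_{st}^h$. Given this, their labels block $A_s\cap A_t$ with probability at least $1/2$, by the net theorem. So the maximum of \eqref{eq:obj} is at least $\frac12\sum_{s<t}b_{st}^p$.

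Now fix $s$, and let $T_s$ be the set of $t>s$ such that $Z_t$ blocks $A_s\cap A_t$. If $t\in T_s$, $b_{st}>0$ and $t'>t$, then $R_{t'}$ misses $Z_t$, so $A_{t'}$ contains less than half of $A_s\cap A_t$. Hence the sets $A_s\cap A_t$ with $t\in T_s$ and $b_{st}\ge\theta$ have pairwise symmetric differences of length at least $\theta/2$. By the packing theorem on $A_s$, there are at most $C'\theta^{-\nu}$ of them, where $C'=C'(\nu)$. Therefore
\[
\sum_{t\in T_s}b_{st}^{\nu+1}\le\int_0^1(\nu+1)\theta^\nu\cdot C'\theta^{-\nu}\,d\theta=(\nu+1)C'.
\]
Summing over $s$ bounds the total of \eqref{eq:obj} over all steps by $(\nu+1)C'N$.
\end{proof}

\begin{lemma}\label{lem:extract}
For all $p,C\ge1$ and integers $r\ge2$ and $\Delta\ge Lr$, there is $M$ with the following property. Let $A_1,\dots,A_N\subseteq[0,m]$ be finite unions of intervals, each of length between $1/2$ and $1$. Suppose that $N>Mm$ and $\sum_{s<t}\mu(A_s\cap A_t)^p\le CN$. Then these sets contain an $(r,\Delta)$-web in which every point lies in at least two edges.
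\end{lemma}
\begin{proof}
For a set $T$ of indices and $U\subseteq[0,m]$, let $I(T,U)=\sum_{t\in T}\mu(A_t\cap U)$.

\emph{Choosing a scale.} Let $U_j$ consist of the points that lie in more than $2^{j-1}$ and at most $2^j$ of the sets, and let $I_j=I(\{1,\dots,N\},U_j)$. The lengths of the sets add up to at least $N/2$. Points in fewer than $M/4$ sets contribute at most $N/4$ to this sum. Since $\sum_{j\ge2}j^{-2}<1$, for $M\ge16$ there is $j$ with
\[
2^j\ge M/4,\qquad I_j\ge N/(4j^2).
\]
By taking $M$ large, we may assume that $j$ is large in terms of $p,C,r,\Delta$.

Call distinct $s,t$ \emph{close} if $\mu(A_s\cap A_t)\ge j^{-3}$. There are at most $CNj^{3p}$ close pairs. So at most $N/(8j^2)$ indices are close to more than $\Gamma=16Cj^{3p+2}$ others. The set $T_0$ of the remaining indices satisfies $I(T_0,U_j)\ge I_j/2$.

\emph{Regularizing.} The sets $A_t$ cut $[0,m]$ into finitely many cells. Choose a nonempty $T\subseteq T_0$ and a union of cells $U\subseteq U_j$ of positive length that maximize $I(T,U)^2/(|T|\mu(U))$. Put $I=I(T,U)$, $d=I/\mu(U)$ and $\beta=I/|T|$. Since $\mu(U_j)\le I_j/2^{j-1}$, comparison with $(T_0,U_j)$ gives $d\beta\ge2^j/(32j^2)$. As $d\le2^j$ and $\beta\le1$,
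\begin{equation}\label{eq:scale}
d\ge\frac{2^j}{32j^2},\qquad\beta\ge\frac1{32j^2}.
\end{equation}
Let $U^+$ consist of the points of $U$ that lie in more than $16d$ sets indexed by $T$. Let $T^+=\{t\in T:\mu(A_t\cap U)>16\beta\}$. Then $\mu(U^+)\le\mu(U)/16$ and $|T^+|\le|T|/16$. By maximality, $I(T,U^+)\le I/4$ and $I(T^+,U)\le I/4$. Put
\[
U'=U\setminus U^+,\qquad T'=\{t\in T\setminus T^+:\mu(A_t\cap U')\ge\beta/4\}.
\]
Then $I(T',U')\ge I/4$, and so $|T'|\ge|T|/64$.

\emph{Sampling.} Let $P$ be a Poisson process on $U'$ of intensity $\lambda=16r/\beta$. Independently, keep each $t\in T'$ with probability $q=\Delta/(96d)$, which is below $1$ by \eqref{eq:scale}. Condition on $t$ being kept, and consider three ways in which it can fail.
\begin{itemize}
\item The size $|A_t\cap P|$ is outside $[r,Lr]$. This size is Poisson with mean in $[4r,256r]$. By the Chebyshev and Markov inequalities, the probability is at most $2/9+256/L$.
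\item Some point of $A_t\cap P$ lies in at least $\Delta$ other kept sets. For a given point, the number of such sets is binomial with mean at most $16dq=\Delta/6$. By the Chernoff bound, the probability is at most $256r\,2^{-\Delta}$.
\item Another kept set shares two points of $P$ with $A_t$. Close indices contribute at most $\Gamma q$ to the probability. The others contribute at most
\[
q\lambda^2j^{-3}\sum_{s\in T'}\mu(A_s\cap A_t\cap U')\le q\lambda^2j^{-3}\cdot16d\cdot16\beta=O(\Delta r^2/j).
\]
By \eqref{eq:scale}, both contributions tend to $0$ as $j$ grows.
\end{itemize}
So a kept index fails with probability at most $1/2$. Let $E$ consist of the sets $A_t\cap P$ of the kept indices that do not fail. These sets are distinct, and
\[
\E|E|\ge\frac{q|T|}{128}=\frac{\Delta|T|}{12288\,d},\qquad\E|P|\le\lambda\mu(U)=\frac{16r|T|}{d}.
\]
Hence some outcome has $|E|>2\Delta|P|/(Lr)$. Repeatedly delete a point that lies in at most one edge, together with that edge. This removes at most $|P|\le\Delta|P|/(Lr)$ edges and leaves the required web.
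\end{proof}

\begin{theorem}\label{thm:upper}
If $\up$ is not webbed, there is a constant $M$ such that the algorithm buys at most $hM\|x\|_1$ resources, where $x$ is the current fractional solution. Consequently $D_\cP(K)\le4hM(1+\ln K)$.
\end{theorem}
\begin{proof}
Choose $r\ge2$ and $\Delta\ge Lr$ such that $\cQ$ contains no $(r,\Delta)$-web. Take $p,C$ from Lemma~\ref{lem:overlap} and $M$ from Lemma~\ref{lem:extract}. If $N>M\|x\|_1$, the sets $A_t$ contain an $(r,\Delta)$-web with all degrees at least two. Its points have distinct labels: if $z<z'$ had the same label, then by (F2) two edges through $z'$ would also share $z$. By (F3) we obtain a web in $\cQ$, a contradiction. So $N\le M\|x\|_1$. Each step buys at most $h$ resources, and Lemma~\ref{lem:frac} gives the last claim.
\end{proof}

\section{Lower bound}\label{sec:lower}

Assume now that $\up$ is webbed, and fix $K\ge2$.

\subsection{The adversary}

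\paragraph{Preprocessing.}
Take a $(K,\Delta)$-web in a prefix system, with $\Delta$ large. Give each point an independent uniform color from $\{0,1,\dots,K\}$. An edge has exactly one point of each nonzero color with probability at least $(K+1)^{-LK}$. Fix a coloring in which at least this fraction of the edges do so. Keep only these edges, and delete the points of color $0$.

We obtain a hypergraph on $n$ points with at least $\alpha\Delta n$ edges, where $\alpha>0$ depends only on $K$. Degrees are at most $\Delta$, and two edges share at most one point. Each edge $e$ comes with a constraint $R_e\in\cR$. Among the remaining points up to the last point of $e$, in the order of the prefix system, $R_e$ contains exactly the points of $e$.

Fix a small $a>0$. Put $\delta=a^2/K$, and fix $\Lambda$ with $\alpha\Lambda\delta^{K-1}>4$. We take $\Delta$ large in terms of $K$, $a$ and $\Lambda$.

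\paragraph{Strategy.}
Each point $u$ is \emph{hidden}, \emph{offered} or \emph{bought}, and accordingly has weight $f_u=\delta$, $1$ or $0$. An offered point is owned by an expert but not by the combiner. Each point also has a score $y_u$ and a threshold $b_u\in(0,1]$, which we fix below. At the start all points are hidden and all scores are $0$. The adversary goes through the edges in increasing order of their last points. At edge $e$:
\begin{enumerate}
\item For every $u\in e$, it increases $y_u$ by $g_{e,u}=\frac\Lambda\Delta\prod_{v\in e\setminus u}f_v$.
\item If all points of $e$ are offered, it releases $R_e$ with the experts' current solutions, and the combiner responds.
\item Every hidden $u\in e$ with $y_u\ge b_u$ becomes offered and joins the solution of the expert of its color.
\end{enumerate}
A point gains score quickly when its neighbors are offered and left unbought. So wherever the combiner follows one expert, mainly that expert's solution grows.

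The experts are feasible, since a released edge has an offered point of each color. When $R_e$ is released, no expert owns a point beyond the last point of $e$. Hence $R_e$ is unsatisfied, and the combiner must buy a point of $e$. In particular, at most $n$ constraints are released.

\subsection{Analysis}

The combiner may know the thresholds, and may try to stop each score just after it passes its threshold. The next lemma rules this out.

\begin{lemma}\label{lem:list}
The thresholds can be chosen so that, in every run, at most $8an$ points have a final score in $[b_u,b_u+2a]$.
\end{lemma}
\begin{proof}
The \emph{history} of a point lists its states at the start of the steps of its own edges. States only move forward, so a point has at most $(\Delta+1)^2$ possible histories. The histories of the points of $e\setminus u$ determine $g_{e,u}$.

Fix any run, with any thresholds, and let $y$ be its final score vector. Let $W$ contain each point independently with probability $\tau=\Delta^{-1/(2K)}$, and put
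\[
\hat y_u=\tau^{1-K}\sum_{e\ni u:\ e\setminus u\subseteq W}g_{e,u}.
\]
The sets $e\setminus u$ with $e\ni u$ are disjoint. So $\hat y_u$ has mean $y_u$ and variance at most $\Delta(\Lambda/\Delta)^2\tau^{1-K}\le\Lambda^2\Delta^{-1/2}$. By Markov's inequality, some $W$ satisfies
\[
|W|\le3\tau n,\qquad\|y-\hat y\|_1\le3\Lambda\Delta^{-1/4}n\le a^2n.
\]
The vector $\hat y$ is determined by $W$ and the histories of its points. It therefore belongs to a list that depends neither on the thresholds nor on the combiner. The size of this list is at most
\[
\sum_{i\le3\tau n}\binom ni(\Delta+1)^{2i}\le\exp\bigl(O(\tau\ln\Delta)\,n\bigr)<e^{2a^2n}.
\]

Now draw the thresholds independently and uniformly. For a fixed $\hat y$ in the list, the event $|\hat y_u-b_u|\le3a$ has probability at most $6a$. By Hoeffding's inequality, it holds for more than $7an$ points with probability at most $e^{-2a^2n}$. Fix thresholds for which this happens for no vector in the list.

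Consider any run with these thresholds, and its vector $\hat y$. At most $an$ points have $|y_u-\hat y_u|>a$. Every other point with $y_u\in[b_u,b_u+2a]$ has $|\hat y_u-b_u|\le3a$, so there are at most $7an$ of them.
\end{proof}

\begin{theorem}\label{thm:lower}
If $\up$ is webbed, then $D_\cP(K)=K$ for every $K\ge2$.
\end{theorem}
\begin{proof}
Use the thresholds of Lemma~\ref{lem:list}, and let $X$ be the combiner's final solution. The total score that points receive while hidden is at most $n(1+\Lambda/\Delta)\le2n$.

\emph{The combiner buys at least $\alpha n/2$ points.} Otherwise at least $\alpha\Delta n/2$ edges avoid $X$. Such an edge is not released, so it has a hidden point at its step. That point receives at least $\Lambda\delta^{K-1}/\Delta$. The total is at least $\alpha\Lambda\delta^{K-1}n/2>2n$, a contradiction.

\emph{At most $11an$ points are still offered at the end.} We first bound the score that points receive while offered. If an edge has a hidden point $v$ at its step, then $g_{e,u}=\delta g_{e,v}$ for each of its offered points $u$. If it has a bought point, its offered points receive nothing. Every other edge is released. So the total is at most
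\[
K\delta\cdot2n+n\cdot K\Lambda/\Delta\le3a^2n.
\]
Thus at most $3an$ points receive more than $a$ while offered. Any other point that ends as offered has a final score between $b_u$ and $b_u+\Lambda/\Delta+a\le b_u+2a$. By Lemma~\ref{lem:list}, there are at most $8an$ of these.

The experts' solutions are disjoint and consist of bought and offered points. Hence
\[
K\min_k|S_k^T|\le|X|+11an\le(1+22a/\alpha)\,|X|.
\]
Since $\alpha$ does not depend on $a$, letting $a\to0$ gives $D_\cP(K)\ge K$.
\end{proof}

\section{Characterization and applications}

It remains to relate webs to nets. In the next proof, $\mathrm H$ and $\mathrm I$ denote entropy and mutual information.

\begin{lemma}\label{lem:nets}
A webbed problem does not have linear nets.
\end{lemma}
\begin{proof}
Suppose that it has linear nets with constant $C\ge1$. Fix an even $r\ge80CL$, and take an $(r,\Delta)$-web $(P,E)$ with $n=|P|$. Asymptotic notation refers to $\Delta\to\infty$.

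Let $S$ be a uniformly random subset of $P$. Choose $X\subseteq S$ of size at most $2Cn/r$ that meets every edge with at least $r/2$ points in $S$. Set $\xi_u=0$ for $u\notin S$, $\xi_u=1$ for $u\in S\setminus X$, and $\xi_u=2$ for $u\in X$. Then an edge with at least $r/2$ ones always has a two.

Let $W$ contain each point with probability $\tau=\Delta^{-1/(2Lr)}$, independently of everything else, and let $Z=(W,\xi_W)$. Write $\pi_u$ and $\pi_e$ for the conditional laws of $\xi_u$ and $\xi_e$ given $Z$. We discard three kinds of edges.

\emph{Edges with dependent entries.} Fix $u$. For a fixed set $w$, let $F(w)=\mathrm H(\xi_u\mid\xi_w)\in[0,\ln3]$. For $e\ni u$, let $Y_e=\tau^{1-|e|}\mathbf 1[e\setminus u\subseteq W]$. The set $W\cup(e\setminus u)$ has the law of $W$ conditioned on containing $e\setminus u$. Therefore
\[
\mathrm I(\xi_u;\xi_{e\setminus u}\mid Z)=\E F(W)-\E F\b\bigl(W\cup(e\setminus u)\bigr)=\E\bigl[F(W)(1-Y_e)\bigr].
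\]
The variables $Y_e$ with $e\ni u$ are independent, with mean $1$ and variance at most $\Delta^{1/2}$. So the sum of these informations over $e\ni u$ is at most $\Delta^{3/4}\ln3$. By the chain rule,
\[
\sum_{e\in E}\E\,\mathrm{KL}\Bigl(\pi_e\Bigm\|\bigotimes_{u\in e}\pi_u\Bigr)\le\sum_{e\in E}\sum_{u\in e}\mathrm I(\xi_u;\xi_{e\setminus u}\mid Z)\le n\Delta^{3/4}\ln3=o(|E|).
\]
Discard $e$ if these two laws are at total variation distance at least $4^{-Lr}$. By Pinsker's inequality, this discards $o(|E|)$ edges in expectation.

\emph{Edges with a biased point.} The indicators of $S$ are independent, so $\sum_u\mathrm I(\mathbf 1_{u\in S};Z)\le\mathrm I(S;Z)\le\tau n\ln3$. Thus, in expectation, only $o(n)$ points have $\pi_u(0)\notin[0.4,0.6]$. Discard the edges through them, which number $o(\Delta n)=o(|E|)$ in expectation.

\emph{Edges with many heavy points.} Call $u$ heavy if $\pi_u(2)>0.1$. There are at most $20Cn/r$ heavy points. Discard the edges with more than $r/2$ of them. There are at most $40C\Delta n/r^2\le|E|/2$ such edges.

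For some value of $Z$, an edge $e$ survives. All its points have $\pi_u(0)\ge0.4$, and at least $r/2$ of them have $\pi_u(1)\ge0.3$. So a pattern with $r/2$ ones and all other entries zero has probability at least $4^{-Lr}$ under the product law. It then has positive probability under $\pi_e$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
For every covering problem $\cP$, the following are equivalent.
\begin{enumerate}
\item[(a)] $D_\cP(K)<K$ for some $K\ge2$.
\item[(b)] $D_\cP(K)=O(\log K)$.
\item[(c)] Nondecreasing feasible fractional solutions can be rounded online, deterministically and inside their current support, with a constant-factor loss.
\item[(d)] $\up$ has linear nets.
\item[(e)] $\up$ is not webbed.
\end{enumerate}
When they hold, the algorithm of Section 2 achieves (b) and (c) in polynomial time.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives (e)$\Rightarrow$(c), and Lemma~\ref{lem:frac} gives (c)$\Rightarrow$(b). The implication (b)$\Rightarrow$(a) is immediate. Theorem~\ref{thm:lower} gives (a)$\Rightarrow$(e), and Lemma~\ref{lem:nets} gives (d)$\Rightarrow$(e).

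For (c)$\Rightarrow$(d), take an order of $V$, a set $P\subseteq V$ and an integer $r$. Go through $P$ in order, raising each variable to $1/r$. After each point, release every constraint that contains at least $r$ of the points raised so far. The rounding buys $O(|P|/r)$ points of $P$. Every prefix of a constraint with at least $r$ points of $P$ contains a bought point.
\end{proof}

We say that $\cP$ is \emph{closed under deleting resources} if, together with $(V,\cR)$, it contains $(P,\{R\cap P:R\in\cR\})$ for every $P\subseteq V$.

\begin{corollary}\label{cor:all}
A problem has linear nets if and only if it is not webbed. If $\cP$ is closed under deleting resources and has no linear nets, then no deterministic integral algorithm has ratio below $K$, even if it may buy resources that no expert owns.
\end{corollary}
\begin{proof}
One direction of the first claim is Lemma~\ref{lem:nets}. Conversely, suppose that $\cP$ is not webbed, and fix a system, a set $P$ and an integer $r$. Make a tape with one interval of length $1/(2r)$ for each point of $P$. While some unsatisfied $R_t$ has $r\le|R_t\cap P|<2r$, apply the second step of our algorithm with $A_t=\phi^{-1}(R_t)$. Facts (F1)--(F3) hold with $\cQ=\cP$, so the proof of Theorem~\ref{thm:upper} shows that $O(|P|/r)$ points are bought. The union of these sets over $r,2r,4r,\dots$ is the required net.

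For the second claim, $\cP$ itself is now webbed. Run the adversary of Section~\ref{sec:lower} after deleting all resources except the $n$ points of the hypergraph, so that $R_e=e$. The only new possibility is that a hidden point is bought directly. States still move only forward, and the proofs of Lemma~\ref{lem:list} and Theorem~\ref{thm:lower} apply unchanged.
\end{proof}

\begin{corollary}\label{cor:examples}
The following problems have the stated optimal ratios.
\begin{center}
\begin{tabular}{l|l|l}
Resources & A constraint consists of & $D_\cP(K)$\\ \hline
points on a line & the points in an interval & $\Theta(\log K)$\\
intervals & the intervals containing a point & $O(\log K)$\\
points in the plane & the points in $(-\infty,a]\times(-\infty,b]$ & $O(\log K)$\\ \hline
points in the plane & the points in $[a,b]\times(-\infty,c]$ & $K$\\ \hline
points in the plane & the points in an axis-parallel rectangle & $K$\\
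axis-parallel rectangles & the rectangles containing a point & $K$\\
points in the plane & the points on a line & $K$
\end{tabular}
\end{center}
In the last three rows, the lower bound holds for all deterministic integral algorithms.
\end{corollary}
\begin{proof}
In the first three rows, a constraint bounds two numerical attributes of a resource from above, and a prefix bounds a third. Replace each attribute by $4$ raised to its rank. Bounds $i,j,l$ on the three ranks then become the single inequality $x/4^i+y/4^j+z/4^l\le3$. Halfspaces in $\mathbb R^3$ have linear nets \cite{MSW}, so Theorem~\ref{thm:main} applies. The lower bound in the first row is in Appendix~\ref{app:log}.

The problems in the last three rows have no linear nets \cite{PT,Alon}, so Corollary~\ref{cor:all} applies. In the fourth row, order the points by decreasing height. The prefix system then contains all axis-parallel rectangles, so it has no linear nets.
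\end{proof}

The constraints in the fourth row are given by three bounds, so that problem has linear nets. The prefixes in Theorem~\ref{thm:main} therefore cannot be dropped.

\section{Conclusion}

With unit costs, a deterministic integral combination of $K$ covering algorithms loses either $O(\log K)$ or exactly $K$, and an offline property of the constraints decides which. The constant produced by Lemma~\ref{lem:extract} is very large, and we have not tried to reduce it.

Two questions remain open. Our criterion fails for arbitrary costs (Appendix~\ref{app:cost}), and we do not know whether the gap survives there. For algorithms that may buy resources owned by no expert, on problems closed under deleting resources, we leave open the case in which $\cP$ has linear nets and $\up$ does not.

\begin{thebibliography}{99}\small
\bibitem{Alon} N. Alon. A non-linear lower bound for planar epsilon-nets. \emph{Discrete Comput. Geom.} 47, 2012.
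\bibitem{AAABN} N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online set cover problem. \emph{SIAM J. Comput.} 39, 2009.
\bibitem{AGKP} K. Anand, R. Ge, A. Kumar, D. Panigrahi. Online algorithms with multiple predictions. \emph{ICML}, 2022.
\bibitem{ABM} Y. Azar, A. Broder, M. Manasse. On-line choice of on-line algorithms. \emph{SODA}, 1993.
\bibitem{BMS} J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.} 28, 2015.
\bibitem{BS} J. Balogh, J. Solymosi. On the number of points in general position in the plane. \emph{Discrete Analysis}, 2018.
\bibitem{BGK} S. Bhore, A. Gupta, A. Kumar. Improved online hitting set algorithms for structured and geometric set systems. arXiv:2603.14293, 2026.
\bibitem{BN} N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. \emph{Math. Oper. Res.} 34, 2009.
\bibitem{ErS} P. Erd\H os, M. Simonovits. Some extremal problems in graph theory. In \emph{Combinatorial Theory and its Applications I}, 1970.
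\bibitem{ES} G. Even, S. Smorodinsky. Hitting sets online and unique-max coloring. \emph{Discrete Appl. Math.} 178, 2014.
\bibitem{Fiat} A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, N. Young. Competitive paging algorithms. \emph{J. Algorithms} 12, 1991.
\bibitem{HSUZ} D. Hathcock, A. Subramanian, S. W. Umboh, M. Zlatin. Weighted and unweighted online connectivity augmentation via geometric hitting set. arXiv:2611.08570, 2026.
\bibitem{Hau} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.
\bibitem{HW} D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.
\bibitem{KLP} B. Keszegh, N. Lemons, D. P\'alv\"olgyi. Online and quasi-online colorings of wedges and intervals. \emph{Order} 33, 2016.
\bibitem{KN} E. Kevi, K. T. Nguyen. Online covering with multiple experts. arXiv:2312.14564, 2023.
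\bibitem{LPS} S. Lattanzi, D. Panigrahi, O. Svensson. Online rounding and learning augmented algorithms for facility location. \emph{ICLR}, 2026.
\bibitem{MSW} J. Matou\v sek, R. Seidel, E. Welzl. How to net a lot with little: small $\varepsilon$-nets for disks and halfspaces. \emph{SoCG}, 1990.
\bibitem{Mey} A. Meyerson. The parking permit problem. \emph{FOCS}, 2005.
\bibitem{Mon} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 2008.
\bibitem{MDG} N. Mustafa, K. Dutta, A. Ghosh. A simple proof of optimal epsilon nets. \emph{Combinatorica} 38, 2018.
\bibitem{PT} J. Pach, G. Tardos. Tight lower bounds for the size of epsilon-nets. \emph{J. Amer. Math. Soc.} 26, 2013.
\bibitem{RT} P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{ST} D. Saxton, A. Thomason. Hypergraph containers. \emph{Invent. Math.} 201, 2015.
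\end{thebibliography}

\appendix
\section*{Appendix}

\section{Example in which the logarithm is necessary}\label{app:log}

We use the standard nested-interval adversary (see \cite{ES}). Take $K$ points on a line, and give one to each expert. First request all points. Afterwards, as long as the previous request contains an unbought point, request a longest interval of unbought points inside it. An expert adds a point only when it misses a request.

If a request has $s$ points and the algorithm buys $b$ of them, the next has $s'$ points with $s'+1\ge(s+1)/(b+1)\ge(s+1)2^{-b}$. The process ends when $s'=0$, so the algorithm buys at least $\log_2(K+1)$ points. An expert whose initial point lies in the last request pays $1$.

\section{Counter example for the criterion with arbitrary costs}\label{app:cost}

With unit costs, covering points by intervals satisfies the conditions of Theorem~\ref{thm:main}. With arbitrary costs, Meyerson's parking permit construction \cite{Mey} forces the ratio $K$, as follows.

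Take a complete $B^2$-ary tree with levels $0,\dots,K-1$. Its leaves are points on a line, and a node at level $i$ is an interval of cost $B^i$. The adversary requests the leftmost uncovered point until none is left. Expert $i$ buys the level-$i$ interval containing each request. Let $A$ be the combiner's cost and $G$ the sum of the experts' costs.

Consider the intervals that an expert owns and the combiner never buys. Some of them contain a request at which the combiner buys one of their ancestors. A purchased interval accounts for at most one of these on each lower level, so together they cost at most $A/(B-1)$. Any other such interval is not a leaf, and each of its children receives a request. These children are owned by an expert and together cost $B$ times as much as their parent. So the intervals of the second kind cost at most $G/B$ in total.

Hence $G\le A+A/(B-1)+G/B$. The best expert pays at most $G/K$, so the ratio is at least $K-o(1)$ as $B\to\infty$.

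\end{document}
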